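# Inconsistency of Adaptive Neighborhoods in Contextual Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A contextual recommender can estimate payoffs on the cells of a partition, or on a shrinking ball centered at the current user. The Adaptive Clustering Recommendation (ACR) algorithm of Song, Tekin and van der Schaar uses the ball and is analyzed under a Lipschitz condition. We ask whether ACR still learns, however slowly, without that condition. Partition algorithms do, and so does moving-window regression on i.i.d. data. We prove that ACR does not. With two items and uniform contexts on $[0,1]$, there are payoffs for which, with probability 99%, the better item is withheld from 99% of the users forever after an initial random phase. The same payoffs defeat every rule that follows a significant difference between the sample means in its ball. We also prove that adding noise to the contexts, with no other change, makes ACR consistent for all context distributions and all measurable payoffs.

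**Index Terms**—Recommender systems, contextual bandits, universal consistency, selection bias.

## 1 Introduction

A recommender rarely sees the same context twice, so it must borrow feedback from similar users. One approach partitions the context space and learns separately in each cell. The ACR algorithm [1] instead gives every user a neighborhood of their own: a ball around the current context, whose radius shrinks with time. Its authors present this *adaptive neighborhood* as a main difference from earlier methods.

ACR never uses the Lipschitz constant that appears in its analysis. This suggests a question: **does regularity of the payoffs determine only how fast ACR learns, or also whether it learns at all?**

One would expect the first answer. A moving-window average of i.i.d. observations converges for every bounded measurable regression function [3], [4], and ACR keeps trying every item in every neighborhood. However, a recommender chooses which users supply its observations. Two users in the same cell of a partition are treated alike. Two users in the same ball have different balls, and may be treated differently. We show that this effect can reproduce itself at every scale.

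(a) *Inconsistency.* ACR can have linear regret with two items, click feedback and uniform contexts on an interval. No polylogarithmic enlargement of its exploration bonus prevents this (Theorem 1).

(b) *Arbitrary tree depth.* Linear regret occurs for every depth of the item-cluster tree. In particular, the plain moving-window UCB algorithm is not universally consistent (Theorem 2).

(c) *Repair.* Blurring each context at the scale of the ball restores universal consistency. A variant also retains the regret rate of [1] on Lipschitz problems (Theorem 3).

Section 2 reviews earlier work, Section 3 fixes the model, Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2 Related Works

Stone [2] proved that local averaging can be consistent without any regularity of the regression function. Devroye and Wagner [3] and Spiegelman and Sacks [4] proved this for moving windows.

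Under bandit feedback, the guarantees for local averaging that we know assume regularity. Yang and Zhu [5] and Qian and Yang [6] use forced exploration and require continuous payoffs. Regret rates for partitions [7], balls [1] and nearest neighbors [8], [9] require Lipschitz or Hölder conditions. Blanchard, Hanneke and Jaillet [10] construct universally consistent contextual bandit algorithms by competing with a growing family of policies. Their work does not decide whether the usual local averaging algorithms have this property.

The closest negative result is that of Dasgupta [11], who shows that selective querying can make nearest neighbor classification inconsistent, and gives repairs. In our setting the sampling strategy is prescribed. It is the standard UCB rule, and the payoffs must steer it forever. Harmful feedback between sampling and estimation is also known for misspecified regression models [12]. Our estimator, in contrast, is consistent under passive sampling.

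TABLE 1: Comparison with Existing Results

| | Feedback | Method | Payoffs | Consistent |
|---|---|---|---|---|
| [3], [4] | Passive | Ball | Measurable | Yes |
| [5], [6] | Bandit | Local averages, forced exploration | Continuous | Yes |
| [1], [8], [9] | Bandit | Ball or neighbors | Lipschitz | Yes |
| [10] | Bandit | Policy aggregation | Measurable | Yes |
| Theorems 1, 2 | Bandit | Ball | Measurable | **No** |
| Theorem 3 | Bandit | Ball, blurred contexts | Measurable | **Yes** |

Using noise to limit the bias of adaptively gathered data is an existing idea [13]. Our positive result combines the usual UCB argument [14] with a differentiation argument from kernel regression [15]. The main new ingredient is the construction behind Theorems 1 and 2.

## 3 Recommender System Model

**Users:** One user arrives in each round $t$. User types $s\in\{1,\dots,S\}$ are i.i.d. and independent of contexts and payoffs. Type $s$ has an exploration factor $A_s$, with $A_1\ge\dots\ge A_S>0$.

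**Contexts:** The contexts $x_t$ are i.i.d. with distribution $\nu$ on $[0,1]^d$, which carries a norm. The *window* of round $t$ is the ball of radius $\rho_t=t^{-\gamma}$ around $x_t$. The parameter range of [1] is $0<\gamma<1/(d+1)$, and we keep it throughout.

**Items:** There are finitely many items. Recommending item $i$ in context $x$ yields a fresh payoff in $[0,1]$ with Borel measurable mean $\mu_i(x)$. The regret is
$$R(T)=E\sum_{t\le T}\Big[\max_i\mu_i(x_t)-\mu_{i_t}(x_t)\Big].$$
An algorithm is *consistent* if $R(T)=o(T)$, and *universally consistent* if this holds for every instance.

**The ACR algorithm [1]:** The items are the leaves of a tree of depth $L$. In epoch $l$, that is for $2^l\le t<2^{l+1}$, ACR selects a node of layer $\min\{l,L\}$ that maximizes
$$\bar r+\sqrt{A_s\ln t/N}.$$
Here $N$ is the number of the node's records in the window and $\bar r$ is their mean payoff. The index is infinite if $N=0$. If $l<L$, ACR draws a uniformly random child, recommends a random item in it, and records the round for both node and child. If $l\ge L$, it recommends the selected leaf and records the round for it.

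The analysis in [1] uses two conditions. We impose them only in Theorem 3(c).

**Assumption 1:** $|\mu_i(x)-\mu_i(x')|\le L_C\|x-x'\|$.

**Assumption 2:** $|\mu_i(x)-\mu_{i'}(x)|\le L_I s_I(i,i')$, where $s_I$ is the item metric.

## 4 Consistency of the Recommendation Algorithm

### 4.1 Failure of Adaptive Neighborhoods

Take two items and a tree that separates them only at layer $L$. The tree construction of [1] returns this tree when the items are close enough. The records of the leaves then begin at round $2^{L-1}$, and until round $2^L$ the item is chosen by a fair coin.

Let $N_i$ and $\bar r_i$ be the count and sample mean of item $i$ in the current window. Fix $\kappa\ge1$. A *window rule* is any policy with this initial phase that satisfies, for $t\ge2^L$,
$$|\bar r_1-\bar r_2|>\frac{(\ln t)^\kappa}{\sqrt{\min\{N_1,N_2\}}}\quad\Longrightarrow\quad\text{the item with the larger }\bar r_i\text{ is recommended.}\tag{1}$$
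In all other rounds it may act arbitrarily. ACR satisfies (1) once $\ln t\ge A_1$. So does any index rule whose bonus lies between $0$ and $(\ln t)^\kappa/\sqrt N$.

**Theorem 1:** Let contexts be uniform on $[0,1]$, and let $0<\gamma<1/2$, $\kappa\ge1$ and $0<\varepsilon<1$. There is $\delta>0$ such that, for every sufficiently large $L$, there are means $\mu_1,\mu_2$ and a compact set $G$ with the following properties.

1. $G$ has measure at least $1-\varepsilon$, $\mu_2\equiv\frac12$, and $\mu_1=\frac12+\delta$ on $G$.
2. For any payoff distributions with these means and any window rule, with probability at least $1-2^{-L}$, no user who arrives at a time $t\ge2^L$ with context in $G$ is recommended item 1.

Consequently $\liminf_T R(T)/T\ge(1-\varepsilon)(1-2^{-L})\delta$.

*Proof:* See Appendices A and B.

The mechanism is as follows. The influential records of item 1 form thin clumps on a lattice. Each clump has a *core*, where item 1 performs badly, between two *flanks*, where it performs well. A complete clump has a net deficit larger than the surplus of one flank, so a user whose window contains a complete clump receives item 2.

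As the radius shrinks, a user midway between two clumps briefly sees one flank of each and neither core. Such users receive item 1. We choose the payoffs near the midpoint so that their feedback builds a new clump of the same shape. Because two flanks support this exploration, the new deficit can again exceed the surplus of one flank. The lattice spacing is now halved, and the process repeats.

Thus item 1 is tried infinitely often in every neighborhood of every point of $G$, but never in $G$ itself. The random phase serves only to create the first clumps with high probability.

**Theorem 2:** Let contexts be uniform on $[0,1]$ and $0<\gamma<1/2$. For every depth $L\ge1$ and all factors $A_s$, there is a two-item instance with noiseless payoffs on which ACR has $\liminf_T R(T)/T>0$.

*Proof:* See Appendix B.

For $L=1$, ACR is the plain moving-window UCB algorithm. Placing the contexts on an edge of the cube gives the same failures in every dimension, for every $\ell_p$ norm.

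### 4.2 Blurred Adaptive Clustering Recommendation

The construction requires the algorithm to treat very close users differently. This can be prevented directly. Below, $|\cdot|$ is the Euclidean norm.

**Algorithm 1 (Blurred ACR):** In round $t$, draw an independent $\xi_t\in\mathbb R^d$ with density proportional to $(1+|\xi|)^{-d-2}$. Give ACR the context $\tilde x_t=x_t+\rho_t\xi_t$ in place of $x_t$.

**Theorem 3:** Let $A_S\ge1$. The following hold for every context distribution, finite item set and tree.

(a) ACR is consistent if every $\mu_i$ is continuous at $\nu$-almost every point.

(b) Blurred ACR is universally consistent. So is the variant that, in round $t$, ignores records made before round $t/2$.

(c) Let Assumptions 1 and 2 hold, with $\gamma=1/(d+d_I+2)$ and $b=2^{-\gamma}$. Suppose that layer $l$ has $O(b^{-ld_I})$ clusters of diameter at most $b^l$, as in [1, Theorem 1]. Then the variant has
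$$R(T)=O\Big(T^{\frac{d+d_I+1}{d+d_I+2}}\sqrt{\ln T}\Big),$$
with no further dependence on the number of items.

*Proof:* See Appendix C.

By part (a), any counterexample must be discontinuous on a set of positive measure. For uniform contexts, ACR learns all Riemann integrable payoffs but not all Lebesgue integrable ones.

### 4.3 Theoretical Comparison

Partitions need no repair. Suppose UCB is restarted in epoch $l$ on each cube of side $2^{-\gamma l}$. In each cube it faces an ordinary bandit whose means are the cube averages of the $\mu_i$. Its total regret against these averages is $o(2^l)$, and the averages converge to $\mu_i$ in $L^1(\nu)$. Hence it is universally consistent.

The separation also appears on smooth instances at any given horizon $T$. Take click payoffs in Theorem 1, and replace $\mu_1$ by a smooth function within $L^1$ distance $T^{-2}$. The law of the first $T$ rounds changes by at most $1/T$ in total variation, so the regret of any algorithm changes by $O(1)$. On these instances, whose Lipschitz constants grow with $T$, ACR has regret $\Omega(T)$, while partitions and blurred ACR have regret $o(T)$.

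## 5 Conclusions and Future Works

The universal consistency of moving windows does not survive bandit feedback. In this respect adaptive neighborhoods are weaker than partitions, and blurring the contexts removes the difference.

The negative results are asymptotic. The construction needs a very small gap and very long horizons, and we make no claim about observed click-through rates. It does not cover polynomial rates of forced exploration, rules that discard old data, or uniform contexts in dimension two and higher. These cases remain open here.

## Appendix A: Construction of the Payoffs

**Scales.** Put
$$\lambda=2^{-(1+1/\gamma)/2}<2^{-3/2},\qquad \theta=2-1.1\lambda,\qquad \sigma=\lambda/10,$$
$$c=2+1/\gamma,\qquad H=3c+10,\qquad J=H+\kappa+c.$$
Choose a large integer $m$, and then a small $h>0$. In Appendices A and B, terms $o(1)$ tend to zero as $m\to\infty$, uniformly in the index $n$ and in all $h$ small enough for that $m$. Constants in $O(\cdot)$ do not depend on $m$, $n$ or $h$.

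For $n\ge m-1$ define
$$h_n=2^{m-n}h,\qquad \Lambda_n=\gamma^{-1}h_n^{-1-1/\gamma},\qquad W_n=h\,m^{-c-4}(n/m)^J\lambda^{n-m},$$
$$\ell_n=n^{-c}W_n,\qquad V_n=n^cW_n,\qquad P_n=\frac{\Lambda_nW_n\ell_n}{40m}.$$
Note that $\Lambda_n=|dt/d\rho|$ at radius $\rho=h_n$. Also set
$$t_0=\Lambda_mW_m/m=\gamma^{-1}m^{-c-5}h^{-1/\gamma},\qquad \delta=m^{-2c-5}.$$
Then $W_n/W_{n-1}=\lambda+o(1)$, and
$$P_m=\frac{t_0\ell_m}{40}=\frac{t_0h}{40m^{2c+4}},\qquad P_n=(n/m)^{2J-c}P_m.\tag{2}$$

For $n>m$ and $\max\{m-1,\,n-2\log_2n\}\le j\le n$, we have
$$P_j=(1+o(1))P_n,\qquad W_j\le V_n/n,\qquad \ell_j\le\zeta_n:=2W_n/n,\qquad V_j=o(h_n).\tag{3}$$
The first relation follows from (2). The next two follow from $W_j/W_n\le\lambda^{j-n}\le n^{c-1}$. For the last, use $h_j\le n^2h_n$ and
$$V_j/h_j=j^{-4}(j/m)^{J+c+4}(2\lambda)^{j-m}=O(j^{-4}).$$

For $n>m$, *stage* $n$ consists of the rounds with $\frac34h_n<\rho_t\le\frac32h_n$. Let $T_n$ be its last round, and let $t_1$ be the first round of stage $m+1$. We have $\ln T_n=O(n\ln(1/h))$ and $2J-c\ge2H+2\kappa+4$. For fixed $m$, $P_m$ is proportional to $h^{1-1/\gamma}$. Hence, for small $h$,
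$$P_n\ge n^{2H+4}(\ln T_n)^{2\kappa}\qquad\text{for all }n>m.\tag{4}$$

**Sites and cells.** The *seeds* are the points $kh\in[3h,1-3h]$ with $k$ an integer. A seed is a *site* of generation $m-1$ if $k$ is even, and of generation $m$ if $k$ is odd. The *cells* of stage $m+1$, also called initial cells, are the closed intervals between consecutive seeds.

The midpoint of a stage-$n$ cell is a site of generation $n$. Each closed half of that cell is a cell of stage $n+1$ if both its endpoints have generation at least $n+1-2\log_2(n+1)$. Otherwise the half is *discarded*. Thus a stage-$n$ cell has length $2h_n$. One of its endpoints has generation $n-1$, the other is older, and (3) applies to both.

Let $G$ be the set of points that lie in a cell of every stage. It is compact. Sites of generation at most $j$ are multiples of $h_j$, so an initial cell contains at most $3h/h_j$ of them. It therefore loses length at most $12h/n^2$ on passing to stage $n$. Hence $G$ contains a fraction $1-O(1/m)$ of each initial cell.

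**Zones and spikes.** The *zone* of a site $z$ of generation $n$ is $[z-V_n,z+V_n]$. It contains three intervals of length $\ell_n$, called *spikes*: the core centered at $z$, and the flanks centered at $z\pm W_n$.

By (3) and induction, the only zones of generation below $n$ that meet a stage-$n$ cell are those of its endpoints. The zone of its midpoint lies inside the cell and misses both. So zones are pairwise disjoint. Every site eventually ceases to be an endpoint, so all zones are disjoint from $G$.

Let $D$ be the part of $[0,1]$ outside $G$ and all zones. Let $U_n$ be the union of the stage-$n$ cells and the zones of their endpoints. Then $G\subset U_{n+1}\subset U_n$.

**Payoffs.** Set $\mu_2=\frac12$ and $\mu_1=\frac12+f$, where $f$ is defined as follows.

- On $G$, $f=\delta$. On $D$, $f=-\delta$. On zones outside their spikes, $f=0$.
- For a seed of generation $j$, let $\beta=4P_j/(t_0\ell_j)\le1/10$. Then $f=\beta$ on the flanks and $f=-5\beta$ on the core.
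- For a site of generation $n>m$, let $\beta=P_n/(\Lambda_nW_{n-1}\ell_n)=O(1/m)$. Then $f=-(2+\theta)\beta$ on the core. On the flank facing the cell's endpoint of generation $n-1$, $f=\beta$. On the other flank, $f=\beta/(1-2\lambda)$.

In all cases $|f|\le\frac12$.

## Appendix B: Proof of Theorem 1 and Theorem 2

The *charge* of a collection of records of item 1 is the sum of $f$ over their contexts.

### B.1 Concentration and Decisions

We use two events.

**(E1)** In every round $t\ge t_0$, each $\bar r_i$ with $N_i\ge1$ is within $\sqrt{2\ln t/N_i}$ of the average of $\mu_i$ over the same records.

Condition on all contexts, which fixes the windows. The centered payoffs of the successive records of item $i$ in a given window are martingale differences with range one. The Hoeffding–Azuma inequality bounds the failure probability by $2t^{-4}$ for each $t$, $i$ and value of $N_i$. So (E1) fails with probability $O(t_0^{-2})$.

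**(E2)** Let $n>m$, and let $\mathcal T$ be any interval of rounds in stage $n$. Let $F$ be a spike or zone of generation $n$, or an interval of the grid $(h_n/8)\mathbb Z$ inside $[0,1]$. Then the number of $t\in\mathcal T$ with $x_t\in F$ differs from $|\mathcal T||F|$ by at most $(|\mathcal T||F|+P_n)/n$.

By Bernstein's inequality, each pair $(\mathcal T,F)$ fails with probability at most $2e^{-P_n/(3n^2)}$. There are $O(T_n^3)$ pairs in stage $n$. By (4), (E2) fails with probability $O(t_0^{-2})$.

**Lemma 1:** Assume (E1), and let $n>m$. Consider a round $t_0\le t\le T_n$ that obeys (1) and has $N_2\ge P_n$. Delete from its window any collection of item-1 records with contexts in $D$. Suppose that at most $n^HP_n$ item-1 records remain, with charge $q$.

- If $q\le-\sigma P_n/2$, then item 2 is recommended.
- If $q\ge\sigma P_n/2$ and nothing was deleted, then item 1 is recommended.

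*Proof:* Since $|f|\le\frac12$, we have $\min\{N_1,N_2\}\ge\sigma P_n$. Deleted records have $f=-\delta\le-n^{-H}$. In both cases, the average of $f$ over all item-1 records in the window therefore has the sign of $q$ and absolute value at least $\sigma n^{-H}/2$. By (4), the errors in (E1) and the threshold in (1) are $O(n^{-H-2})$. ∎

### B.2 Reproduction of the Clumps

Call an item-1 record *background* if it is made before $t_1$ and its context lies in $U_{m+1}$, outside the seeds' spikes. Consider the following conditions on the records made before $t_1$.

- **(I1)** Each flank of a seed has charge $(1+o(1))P_m$, and each core of a seed has charge $-(5+o(1))P_m$.
- **(I2)** Each initial cell, together with its endpoint zones, holds $O(m^{2c+4}P_m)$ records of item 1. The sum of $|f|$ over its background records is $o(P_m)$.
- **(I3)** Each subinterval of length $h/4$ of an initial cell holds at least $2P_m$ records of item 2.

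**Lemma 2:** Assume (E1), (E2) and (I1)–(I3), and suppose (1) holds from round $t_1$ on. During each stage $n>m$, item 1 is recommended in $U_n$ only inside zones of generation $n$. Each such zone receives $O(mn^{3c}P_n)$ records of item 1. They put charge $(1+o(1))P_n$ on each flank and $-(2+\theta+o(1))P_n$ on the core.

In particular, item 1 is never recommended in $G$ from round $t_1$ on.

*Proof:* Assume the lemma for the stages before $n$. Call the endpoints of stage-$n$ cells *old* sites, and their midpoints *new* sites.

Consider a cell $[a,a']$ with midpoint $z$. Reflecting if necessary, let $a$ have generation $n-1$. Let $W=W_{n-1}$ and $W'\ge W_{n-2}$ be the distances from $a$ and $a'$ to the centers of their flanks, and write $\zeta=\zeta_n$. For a round with context $z+y$, put
$$u=h_n-\rho_t,\qquad p=u+y,\qquad p'=u-y.$$
The window of that round is $[a+p,\;a'-p']$. We prove the following by induction over the rounds of the stage.

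> **Claim.** A context in $U_n$ receives item 1 if, for some cell,
> $$\zeta\le p\le W-\zeta\quad\text{and}\quad\zeta\le p'\le W'-\zeta.\tag{5}$$
> It receives item 1 only if, for some cell,
> $$-\zeta\le p\le W+\zeta\quad\text{and}\quad-\zeta\le p'\le W'+\zeta.\tag{6}$$

Assume the claim for the earlier rounds of the stage.

*Step 1: the records at a new site.* Condition (6) implies $|y|,|u|\le V_n$. On this range of $u$, rounds occur at rate $(1+o(1))\Lambda_n$ per unit of $u$. By (E2), the zone of $z$ has so far received $O(\Lambda_nV_n^2)=O(mn^{3c}P_n)$ records of item 1 in this stage.

Put $v=u/W$. Up to errors $o(1)$ at the endpoints, conditions (5) and (6) both hold exactly for

- $v\in[0,1]$ on the core;
- $v\in[\lambda,1+\lambda]$ on the flank at $z-W_n$;
- $v\in[\lambda,1-\lambda]$ on the flank at $z+W_n$.

The upper bound on $p'$ is inactive here, because $1+2\lambda<1/\lambda$.

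Write $[w]=\min\{1,\max\{0,w\}\}$. By (E2) and the choice of $f$, the charges received so far by these three spikes are, in units of $P_n$ and up to $o(1)$,
$$-(2+\theta)[v],\qquad [v-\lambda],\qquad\Big[\frac{v-\lambda}{1-2\lambda}\Big].\tag{7}$$
These errors do not depend on the charges of the old sites, so they do not accumulate from stage to stage.

Let $-\phi(v)$ be the sum of the terms in (7). The function $\phi$ is linear between the following points and constant beyond the first and last.

| $v$ | $0$ | $\lambda$ | $1/2$ | $1-\lambda$ | $1$ | $1+\lambda$ |
|---|---|---|---|---|---|---|
| $\phi(v)$ | $0$ | $(2+\theta)\lambda$ | $1+0.45\lambda$ | $\theta(1-\lambda)$ | $2-\sigma$ | $\theta$ |

For $\lambda\le2^{-3/2}$ we have $\theta>1.6$ and $\theta(1-\lambda)-1-\sigma=1-3.2\lambda+1.1\lambda^2>0$. Therefore
$$0\le\phi(v)\le2-\sigma\ \text{ for all }v,\qquad\phi(v)\ge1+\sigma\ \text{ for }v\ge\tfrac12.\tag{8}$$

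*Step 2: Lemma 1 applies.* Let the current context be $x\in U_n$. Every interval discarded so far has length at least $2h_n$, and zones occupy only a fraction $o(1)$ of it at each end. Since $\rho_t\le\frac32h_n$, all records in the window lie in $U_n\cup D$.

Delete the item-1 records outside $U_n$. By the induction hypotheses, the remaining ones are background records and records in at most four zones of old and new sites. There are at most $n^HP_n$ of them, and the background contributes $o(P_n)$ to their charge.

The window contains a subinterval of a cell that has length $h_n/2$ and avoids the endpoint zones. If $n=m+1$, then (I3) gives $N_2\ge P_n$. Otherwise, every arrival in this subinterval during stage $n-1$ received item 2. The subinterval contains a grid interval of mesh $h_{n-1}/8$, so (E2) gives $N_2=\Omega(\Lambda_nh_n^2)\ge P_n$.

*Step 3: the sign of the charge.* We measure the remaining charge $q$ in units of $P_n$ and omit $o(1)$ terms. By Lemma 1, $q\le-\sigma$ forces item 2. Note that $1-\theta<-\sigma$.

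An interval that meets both flanks of a site contains its core. Consequently every site contributes at most $1$ to $q$; for a new site this uses $\phi\ge0$. An old site whose core lies in the window contributes at most $-\theta$. There are three cases.

*Case A: $u\le-\zeta$.* The new sites have received no item-1 records in this stage. The window contains the core of the nearest old site, and it meets at most two old zones. Hence $q\le1-\theta$.

*Case B: $u>-\zeta$, and $x$ is within $h_n/2$ of an old site.* The window contains that site's zone. The only other sites that can contribute are the new sites at distance $h_n$ from it. If $u\le W_n+\zeta$, their flanks have charge $o(1)$ by (7). If $u>W_n+\zeta$, the window has length less than $2(h_n-W_n-\zeta)$ and cannot meet the spikes of both. Either way, $q\le1-\theta$.

*Case C: $u>-\zeta$, and $x$ is within $h_n/2$ of a new site $z$.* Then $z$ contributes $-\phi(v)$, and only $a$ and $a'$ can also contribute.

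- If $p<-\zeta$ or $p'<-\zeta$, the window contains an old core. Then $q\le1-\theta$.
- Otherwise, if $p>W+\zeta$ or $p'>W'+\zeta$, the window misses all spikes of one old site. Also $2u=p+p'\ge W$, so $v\ge\frac12$. By (8), $q\le1-\phi(v)\le-\sigma$.
- If (5) holds, the window contains one whole flank of each old site and misses their other spikes. It lies inside the cell, so nothing was deleted. By (8), $q=2-\phi(v)\ge\sigma$, and item 1 is recommended.

Condition (5) cannot hold in Cases A and B, so the claim follows for the current round. Applying Step 1 at the end of the stage, where $v>1+\lambda$, proves the lemma. ∎

### B.3 Proof of Theorem 1

Fix $m$ large enough for the arguments of these appendices, and so that $|G|\ge1-\varepsilon$ for small $h$. This fixes $\delta$. For large $L$, choose $h$ so that $t_0=2^L$.

In the random phase, the expected number of records of either item in a set $F$ is $t_0|F|/4$. Apply Bernstein's inequality, as in (E2) with $n=m$, to the following sets:

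- each spike of a seed;
- each grid interval of mesh $h/8$;
- for each initial cell, the union of all its spikes of generation above $m$.

The total failure probability is $O(t_0^{-2})$. A set of the last kind has measure $O(\ell_m)$, because $2\ell_{n+1}/\ell_n=2\lambda+o(1)<3/4$.

Conditions (I1), (I3) and the count in (I2) now hold at time $t_0$, by (2). In each initial cell with its endpoint zones, the sum of $|f|$ over the background is
$$O(\delta t_0h)+O(t_0\ell_m/m)=O(P_m/m).$$
So (I2) holds as well.

We show by induction that no context in $U_{m+1}$ receives item 1 for $t_0\le t<t_1$. In these rounds $\frac34h<\rho_t\le m^{c+5}h$. The window contains the zones of $k\ge1$ seeds and meets at most two other seed zones. Delete the item-1 records outside $U_{m+1}$, which lie in $D$. There remain $O(m^{3c+9}P_m)$ of them, with charge at most
$$(-3k+2+k\cdot o(1))P_m.$$
By (I3), Lemma 1 applies with $n=m+1$ and gives item 2.

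Thus (I1)–(I3) still hold at $t_1$, and Lemma 2 proves property 2. The total failure probability is $O(t_0^{-2})\le2^{-L}$. The regret bound follows from the strong law for visits to $G$ and Fatou's lemma. ∎

### B.4 Proof of Theorem 2

Use the construction with $\kappa=1$ and only the two seeds $3h$ and $4h$. Now $t_0$ is just a parameter, unrelated to $L$. Redefine $f=\frac12$ on $Y=[20h,21h]$, which no window in Lemma 2 reaches. Payoffs equal their means, so (E1) holds.

Let $M=\lceil t_0\ell_{m-1}\rceil=\Theta(P_m)$. With positive probability, the contexts before $t_1$ follow this schedule.

1. They lie in $[\frac12,1]$ until $t\ge2^L$ and $\rho_t<\frac14$.
2. The next $10M$ lie in $Y$.
3. Next, $\lceil t_0\ell_j/4\rceil$ lie in each spike of the seed of generation $j$, for $j=m-1,m$. This takes at most $2M$ rounds.
4. They lie in $[\frac12,1]$ until $\rho_t\le h$.
5. Until $t_1$, they cycle through the eight subintervals of $[3h,4h]$ of length $h/8$.

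For small $h$, we have $21h<\rho_t<\frac14$ in parts 2 and 3. Each window there contains exactly the earlier records of these two parts. As long as $\bar r_1\ge\frac34$ or $N_1=0$, item 2 can be selected only if $N_2\le16A_1\ln t$.

Part 2 therefore gives item 1 at least $9M$ payoffs equal to one. This keeps $\bar r_1\ge9/11$ throughout part 3. Item 2 is thus selected only $O(\ln M)$ times in the two parts, and (I1) and (I2) hold with no background.

In part 5, each window misses $Y$ and contains a whole seed zone. By induction, its item-1 records number $\Theta(P_m)$ and have charge at most $(-2+o(1))P_m$. The index of item 1 is then below $\frac12$, so item 2 is selected. This part lasts $\Theta(h^{-1/\gamma})$ rounds, far more than $P_m$, which gives (I3).

The event (E2) concerns only later rounds and is independent of the schedule. For small $h$, ACR obeys (1) from $t_1$ on. By Lemma 2, with positive probability item 1 is never recommended in $G$ after $t_1$. Since $|G|>0$, the regret is linear. ∎

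## Appendix C: Proof of Theorem 3

For ACR itself, put $\tilde x_t=x_t$ and $\tilde\mu_{i,\tau}=\mu_i$. For blurred ACR, put $\tilde\mu_{i,\tau}(y)=E[\mu_i(x_\tau)\mid\tilde x_\tau=y]$. Define
$$e_t=\max_{i,\tau}\big|\tilde\mu_{i,\tau}(\tilde x_\tau)-\mu_i(x_t)\big|,$$
where $\tau$ ranges over the usable past rounds in the window of round $t$. Set $e_t=0$ if there are none.

Let $K_l$ be the number of nodes available in epoch $l$. Let $\Delta_l$ be the supremum, over contexts, of the difference between the means of two items in one such node. Then $\Delta_l=0$ for $l\ge L$.

Condition on $x_t$ and on $\tilde x_1,\dots,\tilde x_t$. The algorithm never sees $x_\tau$ except through $\tilde x_\tau$, so the variables $r_\tau-\tilde\mu_{i_\tau,\tau}(\tilde x_\tau)$, $\tau<t$, are martingale differences with range one. With probability at least $1-2K_l/t$, every node's sample mean is therefore within $e_t+\Delta_l+\sqrt{\ln t/N}$ of $\mu_i(x_t)$, for each item $i$ in that node.

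Compare the index of the selected node with that of a node containing a best item. Since $A_S\ge1$, the loss in round $t$ is then at most
$$2e_t+2\Delta_l+\min\big\{1,\,2\sqrt{A_1\ln t/N}\big\},$$
where $N$ is the count of the selected node.

Since $E|\xi_t|<\infty$, we have $\tilde x_t\in[-1,2]^d$ except with probability $O(\rho_t)$. Partition this cube into $O(2^{\gamma dl})$ sets of diameter at most $2^{-\gamma(l+1)}$. The $k$-th time in epoch $l$ that a given node is selected in a given set, $N\ge k-1$. By the Cauchy–Schwarz inequality, the regret of epoch $l$ is
$$O\Big(\sqrt{(l+1)K_l\,2^{(1+\gamma d)l}}+2^l\big(\Delta_l+2^{-\gamma l}+\max_{2^l\le t<2^{l+1}}Ee_t\big)\Big).\tag{9}$$
The confidence failures cost at most $\min\{2^l,2K_l\}$, which the first term absorbs. As $\gamma d<1$, consistency follows whenever $Ee_t\to0$.

(a) Here $e_t$ is at most the largest oscillation of the $\mu_i$ on the window. Its expectation tends to zero by dominated convergence.

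(b) Let $Q_{y,r}$ be the probability measure proportional to $(1+|x'-y|/r)^{-d-2}\nu(dx')$. Then $\tilde\mu_{i,\tau}(y)$ is the mean of $\mu_i$ under $Q_{y,\rho_\tau}$. The triangle inequality gives
$$Q_{y,r}\le(1+|y-y'|/r)^{2d+4}\,Q_{y',r}.\tag{10}$$
Put $w(x,r)=\int\max_i|\mu_i(x')-\mu_i(x)|\,Q_{x,r}(dx')$.

We use two consequences of the differentiation theorem for Radon measures [16, Ch. 2]. For $\nu$-almost every $x$, the $\nu$-average of $|\mu_i-\mu_i(x)|$ over the Euclidean ball $B(x,r)$ tends to zero as $r\to0$. Also, $\liminf_{r\to0}r^{-d}\nu(B(x,r))>0$.

The kernel defining $Q_{x,r}$ is a mixture of indicators of balls centered at $x$. Balls larger than any fixed radius have total weight $O(r^{d+2})$, while the normalizing constant is at least $2^{-d-2}\nu(B(x,r))$. Hence $w(x,r)\to0$ for $\nu$-almost every $x$.

Fix $\tau_0$. Each $\tilde x_\tau$ with $\tau\le\tau_0<t$ has a bounded density and is independent of $\tilde x_t$. So the probability that any of them lies in the window of round $t$ tends to zero.

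For any other $\tau$ in the window, equivalence of norms gives $|\tilde x_\tau-x_t|\le(C+|\xi_t|)\rho_\tau$. By (10), outside an event of vanishing probability,
$$e_t\le(1+C+|\xi_t|)^{2d+4}\sup_{r\le\rho_{\tau_0}}w(x_t,r).$$
The law of the right side does not depend on $t$, and the right side tends to zero almost surely as $\tau_0\to\infty$. Since $e_t\le1$, we obtain $Ee_t\to0$. The same argument covers the variant.

(c) Now $\rho_t\le\rho_\tau\le2\rho_t$ for every usable $\tau$. Kernels whose scales differ by at most a factor of two are comparable, so (10) gives $Q_{\tilde x_\tau,\rho_\tau}\le C'Q_{\tilde x_t,\rho_t}$ for $\tau$ in the window.

The measure $Q_{\tilde x_t,\rho_t}$ is the conditional law of $x_t$ given $\tilde x_t$. Let $x'$ be a conditionally independent draw from it. Assumption 1 yields
$$Ee_t\le C'L_C\,E\|x'-x_t\|\le2C'L_C\,\rho_t\,E\|\xi_t\|.$$
Moreover $K_l=O(2^{\gamma d_Il})$, and Assumption 2 gives $\Delta_l\le L_I2^{-\gamma l}$. With $\gamma=1/(d+d_I+2)$, expression (9) is $O(2^{(1-\gamma)l}\sqrt{l+1})$. Summing over $l\le\log_2T$ completes the proof. ∎
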